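# Exact Primal Equations for Constrained Optimization and the Hopf Invariant

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** The Kuhn–Tucker conditions of the problem

$$(1)\qquad \begin{cases}\text{minimize} & f(x),\quad x\in R^n,\\ \text{subject to} & g_i(x)=0,\quad i=1,\dots,p,\\ & g_i(x)\leqslant 0,\quad i=p+1,\dots,m,\end{cases}$$

contain $n+m$ unknowns. The equation approach removes the multipliers. One substitutes a function $u(x)$ for them in the gradient of the augmented Lagrangian and solves

$$(2)\qquad \nabla_xL(x,u(x),C)=\nabla f(x)+\nabla g(x)\,\Pi\big(u(x)+Cg(x)\big)=0,$$

where $\Pi$ replaces the components with $i>p$ by their positive parts. Building on Fletcher [7], Tapia [17] and Glad and Polak [8], Hoa [11] found multiplier functions with the following property:

(e) *For all $C\geqslant C_0$, the roots of* (2) *in $R^n$ are precisely the critical (Kuhn–Tucker) points of* (1).

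The construction needs linear independence of constraint gradients at infeasible points too, which already fails for the unit sphere. Is this a defect of the formula or of the feasible set? More generally, on which feasible sets can the critical points be described by $n$ continuous equations in $x$ alone, with no false roots and with the invertible derivative that Newton's method needs?

We answer both questions for $n\geqslant2$ and a compact feasible set $K$ given by $C^2$ constraints whose active gradients are independent on $K$. Call a bounded component $D$ of $R^n\setminus K$ a *hole*, and let $\chi(D)$ be its Euler characteristic.

A continuous multiplier function satisfying (e) exists, for a suitable description of $K$ by constraints, if and only if every hole has $\chi(D)=0$ (Theorem 4.1).

Equations not of the form (2) can do more, but only in even dimensions. For connected $K$, a system $V(x,\nabla f(x))=0$ with the required properties for all $f$ exists if and only if every $\chi(D)$ is the Hopf invariant of a map $S^{2n-1}\to S^n$ (Theorem 6.1, which also settles disconnected $K$). By the theorems of Hopf [12] and Adams [1], these invariants form the group

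$$(3)\qquad \mathcal H_n=\begin{cases}\{0\} & n\text{ odd},\\ Z & n=2,4,8,\\ 2Z & \text{other even } n.\end{cases}$$

In particular, for the sphere such a system exists exactly when $n=2,4,8$. The same holds for the symmetric eigenvector problem. The obstruction applies to any system that depends continuously on the objective, whatever derivatives it uses.

Work after [11] has mostly concerned exactness for large $C$ on bounded sets. See Di Pillo and Grippo [5] for penalty functions, and André and Silva [2] and Andreani, Fukuda and Silva [3] for equations of type (2). Such results either impose a constraint qualification at infeasible points or leave open that roots accumulate at a stationary point of the constraint violation. Every hole contains such a point, namely a maximizer of the violation, so they do not decide our question.

On the topological side, Koditschek and Rimon [14] used the Euler characteristic to force unwanted equilibria of navigation fields, and the necessity in Theorem 4.1 is an argument of that kind. Bochnak and Kucharz [4] and Hector and Peralta-Salas [10] studied when a given submanifold is a regular zero set or a fibre of a submersion. The link between the normal degree of a hypersurface and parallelizability goes back to Milnor [15] and Kervaire [13]. Our topological tools are classical. To our knowledge, the two existence criteria are new.

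Section II treats the equation near $K$, and Section III the holes. Section IV deals with condition (e). General equations are studied in Sections V and VI, and examples in Section VII.

**II. The equation near the feasible set.** Throughout, $n\geqslant 2$, the functions $f,g_i$ are $C^2$ on $R^n$, and $K$ is nonempty and compact. The description of $K$ by the $g_i$ is assumed *regular*: for each $x\in K$ the gradients $\nabla g_i(x)$ with $g_i(x)=0$ are linearly independent. Nothing is assumed outside $K$. The matrix $\nabla g$ has columns $\nabla g_i$.

As in [11], a *Lagrange multiplier function* is $C^1$ near each critical point and equals the multiplier at that point. By a *nonsingular solution* we mean a critical point with strict complementarity at which the Hessian of the Lagrangian is positive definite on the vectors orthogonal to the active gradients.

DEFINITION 2.1. A continuous map $V:R^n\times R^n\to R^n$ is an *exact equation for* $K$ if for every $f$:

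(E1) the roots of $x\mapsto V(x,\nabla f(x))$ are precisely the critical points of (1);

(E2) near each nonsingular solution this map is $C^1$ with invertible derivative.

Put
$$\bar g=\Pi(g),\qquad G=\operatorname{diag}(g-\bar g),\qquad M=\nabla g^T\nabla g+G^2,\qquad v=\nabla g\,\bar g .$$
By regularity $M$ is positive definite on $K$, hence on a compact neighborhood $N$ of $K$. For $x\in N$, $q\in R^n$ and $C>0$ define
$$w(x,q)=-M^{-1}\nabla g^Tq,\qquad W_C(x,q)=q+\nabla g\,\Pi\big(w(x,q)+Cg\big).$$
Then $W_C(x,0)=Cv(x)$. The function $w$ is Hoa's multiplier function [11, (47)] with $a=1$, $b=0$, written for mixed constraints. The next proof is a quantitative form of the argument of [11, Proposition 6.2].

PROPOSITION 2.2. *There is $c>0$ such that*

$$(4)\qquad \|W_C(x,q)\|\geqslant cC\|\bar g(x)\|\qquad\text{for all } x\in N,\ q\in R^n,\ C>0.$$

*For every $C>0$, the map $W_C$ satisfies* (E1) *within $N$, and* (E2). *At a critical point, $w(x,\nabla f(x))$ is the multiplier.*

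Proof. Let $\lambda=\Pi(w+Cg)$ and $r=\lambda-w$. Then $r_i=Cg_i$ for $i\leqslant p$ and $r_i=\max\{Cg_i,-w_i\}$ for $i>p$, so $\|r\|\geqslant C\|\bar g\|$. Also
$$\nabla g^TW_C=-Mw+\nabla g^T\nabla g\,\lambda=Mr-G^2\lambda .$$
If $(G^2\lambda)_i\ne0$, then $i>p$, $g_i<0$ and $\lambda_i>0$, whence $r_i=Cg_i<0$. Thus $r^TG^2\lambda\leqslant0$ and $r^TMr\leqslant r^T\nabla g^TW_C$. By compactness of $N$,

$$(5)\qquad \|W_C\|\geqslant c\|r\|,$$

which gives (4).

Let $q=\nabla f(x)$. If $W_C=0$, then $r=0$, and these two equalities are the Kuhn–Tucker conditions with multiplier $w$. Conversely, let $x$ be critical with multiplier $u$. Then $Gu=0$, so $Mu=-\nabla g^Tq$ and $w=u$. Since $\Pi(u+Cg)=u$, we get $W_C=0$.

Near a nonsingular solution $x^*$ we have $\lambda_i=w_i+Cg_i$ for the constraints active at $x^*$, and $\lambda_i=0$ for the others. Hence $T(x)=W_C(x,\nabla f(x))$ is $C^1$ there. Suppose $T'(x^*)\xi=0$. Then $T(x^*+t\xi)=o(t)$, and (5) gives $\nabla g_i(x^*)^T\xi=0$ for all active $i$. Therefore
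$$0=\xi^TT'(x^*)\xi=\xi^T\Big(\nabla^2f(x^*)+\sum_i u_i^*\nabla^2g_i(x^*)\Big)\xi ,$$
and $\xi=0$. ∎

**III. The holes of the feasible set.** Let $\delta(a)$ be the distance from $a$ to $K$, and put $f_a(x)=\frac12\|x-a\|^2$. We first recall why $K$ has positive reach in the sense of Federer [6].

Let $x$ be a critical point of $f_a$ with multiplier $u$. Then $a-x=\nabla g(x)u$, and $u=w(x,x-a)=O(\|a-x\|)$. For $y\in K$ we have $u^Tg(y)\leqslant0=u^Tg(x)$. Taylor's formula therefore gives a constant $r_0>0$, independent of $a,x,y$, such that $2(a-x)^T(y-x)\leqslant\|a-x\|\,\|y-x\|^2/r_0$. Hence
$$\|a-y\|^2\geqslant\|a-x\|^2+\big(1-\|a-x\|/r_0\big)\|y-x\|^2 .$$
We conclude:

(6) *A critical point $x$ of $f_a$ with $\|x-a\|<r_0$ is the unique point of $K$ nearest to $a$.*

Every nearest point is critical. So the nearest point $\pi(a)$ is unique and continuous for $\delta(a)<r_0$. For $0<\delta<r_0$ the function $\delta$ is $C^1$, with gradient
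$$\nu(a)=(a-\pi(a))/\delta(a).$$
By (6), both $\pi$ and $\nu$ are constant on each *normal ray* $\pi(a)+t\nu(a)$, $0<t<r_0$.

LEMMA 3.1. *We have $\nu^Tv>0$ at all infeasible points sufficiently close to $K$.*

Proof. Near a point of $K$ the active constraints are part of a coordinate system. By compactness this gives $\delta=O(\|\bar g\|)$ near $K$. Since $\bar g(a)^Tg(\pi(a))\leqslant0$,
$$\delta\,\nu^Tv=\bar g(a)^T\big(g(a)-g(\pi(a))\big)+O(\|\bar g\|\delta^2)\geqslant\|\bar g\|^2-O(\|\bar g\|\delta^2),$$
which is positive for small $\delta>0$. ∎

Fix $\varepsilon>0$ so small that $14\varepsilon<r_0$, that $\{\delta\leqslant7\varepsilon\}\subset N$, and that $\nu^Tv>0$ for $0<\delta\leqslant7\varepsilon$. Put $U=\{\delta<7\varepsilon\}$. Let $K_1,\dots,K_l$ be the components of $K$. The components of $U$ are then $U_j=\{a\in U\mid\pi(a)\in K_j\}$.

By mollifying $\delta/\varepsilon$ we obtain $\rho\in C^\infty(R^n)$ with
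$$|\rho-\delta/\varepsilon|<\tfrac12\ \text{ everywhere},\qquad \nu^T\nabla\rho>0\ \text{ for }\ \varepsilon/2\leqslant\delta\leqslant7\varepsilon .$$
Thus $\rho<\frac12$ on $K$, the set $\{\rho\leqslant6\}$ is a compact subset of $U$, and

$$(7)\qquad \nu^T\nabla\rho>0,\quad \nu^Tv>0\qquad\text{on }\{1\leqslant\rho\leqslant6\}.$$

For a component $D$ of $R^n\setminus K$ put $D'=D\cap\{\rho\geqslant6\}$. On $0<t\leqslant7\varepsilon$, each normal ray crosses the level $\rho=6$ exactly once, and transversally. So $D'$ is a smooth manifold with boundary, and sliding along the rays retracts $D$ onto $D'$ by a deformation. In particular $D'$ is connected. Following a ray to $t=7\varepsilon$ shows that $D$ contains a point $c_D\notin U$. The open ball of radius $7\varepsilon$ about $c_D$ lies in $D$, so there are finitely many holes.

For a nonvanishing vector field $z$ on a closed oriented hypersurface $\Sigma$, write $\deg(z,\Sigma)$ for the degree of $z/\|z\|$. For a hole $D$, give $\partial D'$ the boundary orientation and set
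$$\chi_j(D)=\deg(-\nu,\partial D'\cap U_j).$$
The field $-\nu$ points out of $D'$. The Poincaré–Hopf theorem [16, §6] and (7) give

$$(8)\qquad \sum_j\chi_j(D)=\chi(D),\qquad \deg(v,\partial D'\cap U_j)=\deg(\nu,\partial D'\cap U_j)=(-1)^n\chi_j(D).$$

For odd $n$, the number $\chi_j(D)$ is half the Euler characteristic of $\partial D'\cap U_j$.

LEMMA 3.2. *Let $z$ be a continuous nonvanishing vector field on $\{\rho=6\}$ with $\deg(z,\partial D')=0$ for every hole $D$. Then $z$ has a continuous nonvanishing extension to $\{\rho\geqslant6\}$.*

Proof. Hopf's extension theorem [9, Ch. 3, §6] says that a map of degree zero from the boundary of a compact connected oriented $n$-manifold to $S^{n-1}$ extends over the manifold. This settles the holes.

For the unbounded component $D$, intersect $D'$ with a large closed ball. The intersection is connected. Prescribe $z$ on the bounding sphere so that the total degree is zero, and apply the same theorem. Outside the ball, keep $z$ constant along radii. ∎

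**IV. Multiplier functions satisfying condition (e).**

THEOREM 4.1. *Under the assumptions of Section II the following are equivalent.*

(a) *Every hole of $K$ has $\chi(D)=0$.*

(b) *Condition* (e) *holds for some regular description of $K$, some objective $f$ and some function $u$ continuous on $R^n$.*

(c) *There are a regular description of $K$ and a continuous function $\hat w(x,q)$ such that, for every $f$, the function $u(x)=\hat w(x,\nabla f(x))$ is a Lagrange multiplier function and the roots of* (2) *are precisely the critical points, for all $C>0$.*

*The description in* (c) *can be chosen to agree near $K$ with the given one, apart from $2n+1$ additional inequalities that are inactive on $K$.*

Proof. Clearly (c) implies (b). Assume (b), and carry out Section III for the description in question. On $\partial D'$, as $C\to\infty$,
$$C^{-1}\nabla_xL=C^{-1}\nabla f+\nabla g\,\Pi(g+u/C)\to v$$
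uniformly. By (8), $\nabla_xL$ has degree $(-1)^n\chi(D)$ on $\partial D'$ for large $C$. It has no root in $D'$, so $\chi(D)=0$.

Now assume (a). By Lemma 3.2 the field $\nu$ extends from $\{1\leqslant\rho\leqslant6\}$ to a continuous nonvanishing field $\tilde\nu$ on $\{\rho\geqslant1\}$. We shall make the left side of (2) pass from $W_C$ to $\tilde\nu$ without vanishing. Choose smooth monotone functions of $\rho$ as follows.

- $\theta_1$ equals $1$ for $\rho\leqslant2$ and $0$ for $\rho\geqslant3$.
- $\theta_2$ equals $1$ for $\rho\leqslant4$ and $0$ for $\rho\geqslant5$.
- $\eta$ equals $-\tau$ for $\rho\leqslant1$ and $\tau>0$ for $\rho\geqslant2$. Scale it down so that $n|\eta\eta'|\,\|\nabla\rho\|<c\|\bar g\|$ on $\{1\leqslant\rho\leqslant2\}$, with $c$ from (4).
- $\zeta$ is nondecreasing, negative for $\rho\leqslant3$ and constant for $\rho\geqslant6$, and $\zeta,\zeta'>0$ on $[4,5]$. Scale it up so that $\zeta\zeta'\geqslant|\theta_2'|\,\|\bar g\|^2$ on $\{4\leqslant\rho\leqslant5\}$.

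Let $\beta:R\to(0,\pi/2)$ be an increasing $C^\infty$ diffeomorphism. Replace each $g_i$ by $\theta_2g_i$, and add the inequalities $h_0,\dots,h_{2n}\leqslant0$, where
$$h_0=\zeta,\qquad h_k=\eta\cos\beta(x_k),\qquad h_{n+k}=\eta\sin\beta(x_k),\qquad k=1,\dots,n.$$
The new inequalities are strict on $K$. They force $\rho<2$, where $\theta_2=1$. So this is a regular description of $K$ with the same critical points.

We assign the multipliers as follows. The constraints $\theta_2g$ receive $w(x,\theta_1q)$ for $\rho\leqslant3$ and $0$ for $\rho\geqslant3$. The constraint $h_0$ receives $0$. The constraints $h_1,\dots,h_{2n}$ receive $\mu_k=0$ for $\rho\leqslant2$. For $\rho\geqslant2$ put
$$y=-(1-\theta_1)q+(1-\theta_2)\tilde\nu,\qquad \mu_k=\frac{(-y_k)_+}{\|\nabla h_k\|},\qquad \mu_{n+k}=\frac{(y_k)_+}{\|\nabla h_{n+k}\|}.$$
In this region $\nabla h_k$ is a negative and $\nabla h_{n+k}$ a positive multiple of the $k$-th unit vector, so $\sum_{k=1}^{2n}\mu_k\nabla h_k=y$.

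These multipliers form a continuous function $\hat w$, because $y=0$ at $\rho=2$ and $w(x,0)=0$. Near $K$ it equals $(w,0)$, so it yields a Lagrange multiplier function for each $f$.

Everywhere we have $(\mu_k+Ch_k)_+=\mu_k+C(h_k)_+$ and $\sum_{k=1}^{2n}(h_k)_+\nabla h_k=n\eta_+\eta'\nabla\rho$. With $q=\nabla f(x)$, the left side of (2) is therefore
$$\begin{cases}W_C(x,q)+Cn\eta_+\eta'\nabla\rho, & \rho\leqslant2,\\[2pt] W_C(x,\theta_1q), & 2\leqslant\rho\leqslant3,\\[2pt] (1-\theta_2)\tilde\nu+C\theta_2^2v+C\big(\theta_2\theta_2'\|\bar g\|^2+\zeta_+\zeta'\big)\nabla\rho, & \rho\geqslant3.\end{cases}$$
For $\rho\leqslant1$ this is $W_C(x,q)$, whose roots are the critical points. For $1\leqslant\rho\leqslant3$ it is nonzero by (4) and the choice of $\eta$. For $3\leqslant\rho\leqslant6$ its scalar product with $\nu$ is positive, by (7) and the choice of $\zeta$. For $\rho\geqslant6$ it equals $\tilde\nu\ne0$. This proves (c). ∎

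The change of description in (c) cannot be avoided in general. If a torus in $R^3$ is given by one equation, then $\nabla g$ vanishes at some point of its hole. That point is a false root of (2) for every $f$ stationary there.

**V. The obstruction for general equations.** We now drop the form (2). The degree of the equation around a hole is then no longer determined by $K$, but we shall see that it can change only by a Hopf invariant.

Recall that the Hopf invariant of a map $S^{2n-1}\to S^n$ is the linking number of the preimages of two regular values. It suffices that the map be smooth near these preimages. For $\Sigma=S^{n-1}$ the following lemma is due to Hopf [12], and we use his construction.

LEMMA 5.1. *Let $\Sigma\subset R^n$ be a smooth closed connected oriented hypersurface, and let $\psi:\Sigma\times S^{n-1}\to S^{n-1}$ be continuous. Let $\alpha$ be the degree of $\psi(\cdot,z)$ and $d$ the degree of $\psi(a,\cdot)$. Then:*

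(i) *for every continuous $b:\Sigma\to S^{n-1}$, the map $a\mapsto\psi(a,b(a))$ has degree $\alpha+d\deg b$;*

(ii) $\alpha d\in\mathcal H_n$.

Proof. The group $H_{n-1}(\Sigma\times S^{n-1})$ is free on the classes $A=[\Sigma\times\{z\}]$ and $B=[\{a\}\times S^{n-1}]$. The graph of $b$ has class $A+(\deg b)B$, which gives (i).

For (ii) we may assume that $\psi$ is smooth. Let $y$ be a regular value and $Y=\psi^{-1}(y)$. The intersection numbers of $Y$ with $A$ and $B$ are $\pm\alpha$ and $\pm d$. Since $A\cdot A=B\cdot B=0$ and $A\cdot B=\pm1$,

$$(9)\qquad [Y]=\pm dA\pm\alpha B .$$

Let $\mathbf n$ be the unit normal of $\Sigma$. For small $\sigma>0$, the map
$$\iota(a,z)=\big(a+\sigma z_1\mathbf n(a),\ \sigma z_2,\dots,\sigma z_n\big),\qquad\|z\|\leqslant1,$$
parametrizes a tube around $\Sigma\times\{0\}$ in $R^{2n-1}\subset S^{2n-1}$. Define a continuous map $H:S^{2n-1}\to R^n\cup\{\infty\}=S^n$ by
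$$H(\iota(a,z))=\frac{\|z\|}{1-\|z\|}\,\psi\Big(a,\frac z{\|z\|}\Big),\qquad0<\|z\|<1,$$
with $H=0$ on the core $\Sigma$ and $H=\infty$ outside the open tube.

The preimages of the regular values $y$ and $2y$ are copies of $Y$ at $\|z\|=\frac12$ and $\|z\|=\frac23$. By (9), the first is homologous to $\pm d\,\Sigma$ inside the tube $\|z\|\leqslant\frac12$, which misses the second.

At radius $\frac23$ the class $B$ is a meridian and links $\Sigma$ once. The class $A$ is represented by a translate of $\Sigma$ in the last coordinate. A hyperplane separates this translate from $\Sigma$, so their linking number is zero. Hence $H$ has Hopf invariant $\pm\alpha d$. ∎

The *index* of an isolated root is its local Brouwer degree. It equals $\pm1$ if the derivative at the root is invertible.

THEOREM 5.2. *Let $E:R^n\times R^n\to R^n$ be continuous. Assume that for each $a\in U$ the point $\pi(a)$ is a root of $E(\cdot,a)$, and the only one with $\|x-\pi(a)\|\leqslant7\varepsilon$. Its index is then a constant $d_j$ on each $U_j$. Assume that all $d_j$ are odd. If a hole $D$ satisfies*
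$$\sum_jd_j\chi_j(D)\notin\mathcal H_n,$$
*then $E(a,a)=0$ for some $a\in D$.*

Proof. The index is constant on $U_j$ by homotopy invariance of the degree. Suppose that $e(a)=E(a,a)$ has no zero in $D$. Then $\deg(e,\partial D')=0$.

Let $\Sigma\subset U_j$ be a component of $\partial D'$, and put
$$\psi(a,z)=\frac{E(\pi(a)+\delta(a)z,\ a)}{\|E(\pi(a)+\delta(a)z,\ a)\|},\qquad a\in\Sigma,\ z\in S^{n-1}.$$
This is well defined because $0<\delta(a)<7\varepsilon$. Its degree in $z$ is $d_j$. Call its degree in $a$ $\alpha_\Sigma$. By Lemma 5.1(ii), $d_j\alpha_\Sigma\in\mathcal H_n$. Since $d_j$ is odd, (3) shows that $\alpha_\Sigma\in\mathcal H_n$.

Now $\psi(a,\nu(a))=e(a)/\|e(a)\|$, so Lemma 5.1(i) gives
$$\deg(e,\Sigma)=\alpha_\Sigma+d_j\deg(\nu,\Sigma).$$
Summing over $\Sigma$ and using (8), we obtain
$$0=\sum_\Sigma\alpha_\Sigma+(-1)^n\sum_jd_j\chi_j(D).$$
Thus $\sum_j d_j\chi_j(D)\in\mathcal H_n$, a contradiction. ∎

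Think of $E(\cdot,a)$ as the system that some method assigns to the objective $f_a$. The method may use derivatives of any order, evaluations at other points, or a penalty constant computed from the data, provided the result is continuous in $(x,a)$. The theorem also locates a false root: it is the infeasible unconstrained minimizer of some $f_a$.

**VI. The construction of exact equations.** The obstruction just found is the only one. When it vanishes, it is enough near $K$ to multiply Hoa's equation by an orthogonal matrix.

THEOREM 6.1. *Under the assumptions of Section II, an exact equation for $K$ exists if and only if there are signs $s_1,\dots,s_l\in\{-1,1\}$ such that*

$$(10)\qquad \sum_js_j\chi_j(D)\in\mathcal H_n\qquad\text{for every hole } D.$$

*If $K$ is connected or $n$ is even, this means that $\chi(D)\in\mathcal H_n$ for every hole.*

*When* (10) *holds, there is for every $C>0$ an exact equation that equals $\Lambda(x)W_C(x,q)$ for $x$ near $K$. Here $\Lambda$ is a smooth orthogonal matrix function independent of $f$ and $C$.*

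Proof. The reformulation of (10) follows from (8) and (3), since changing signs alters the sum by an even number.

*Necessity.* Let $V$ be exact, and put $E(x,a)=V(x,x-a)$. The roots of $E(\cdot,a)$ are the critical points of $f_a$. For $a\in U$, a root within $7\varepsilon$ of $\pi(a)$ is within $14\varepsilon<r_0$ of $a$. By (6) it equals $\pi(a)$.

To compute $d_j$, take $x\in K_j$ and put $a=x+t\sum\nabla g_i(x)$, the sum being over the constraints active at $x$. For small $t>0$ we have $a\in U_j$ and $\pi(a)=x$. All active multipliers of $f_a$ at $x$ equal $t$, and the Hessian of the Lagrangian is $I+O(t)$. So $x$ is a nonsingular solution, and $d_j=\pm1$ by (E2).

Finally, $E(a,a)\ne0$ for infeasible $a$ by (E1). Theorem 5.2 gives (10) with $s_j=d_j$.

*Sufficiency.* Let $e_1$ be the first unit vector. For a continuous map $\Gamma:\Sigma\to SO(n)$ and a nonvanishing field $b$, Lemma 5.1(i) with $\psi(a,z)=\Gamma(a)z$ gives

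$$(11)\qquad \deg(\Gamma b,\Sigma)=\deg(\Gamma e_1,\Sigma)+\deg(b,\Sigma).$$

By summation this also holds for disconnected $\Sigma$.

We claim that for each $k\in\mathcal H_n$ there is a smooth $\Gamma_k:S^{n-1}\to SO(n)$ whose first column has degree $k$. By (11) this degree is additive under matrix products, so it suffices to treat a generator of $\mathcal H_n$.

- For odd $n$, take $\Gamma_0=I$.
- For $n=2,4,8$, let $\Gamma_1(a)$ be left multiplication by the unit complex number, quaternion or octonion $a$, with $e_1$ the identity element.
- For the other even $n$, apply Lemma 5.1(i) to $\psi(a,z)=(I-2aa^T)z$. Here $d=-1$, and $\psi(a,a)=-a$ has degree $1$. Hence $\alpha=2$, and we take $\Gamma_2(a)=(I-2aa^T)(I-2e_1e_1^T)$.

Let $Q$ be an orthogonal matrix function on $U$ that is constant on each $U_j$, with determinant $s_j$. By (8) and (10),
$$k_D=\deg(Qv,\partial D')=(-1)^n\sum_js_j\chi_j(D)\in\mathcal H_n .$$
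Order the holes arbitrarily and define
$$\Lambda(x)=\Big[\prod_D\Gamma_{-k_D}\Big(\frac{x-c_D}{\|x-c_D\|}\Big)\Big]Q(x),\qquad x\in U .$$
The field $x-c_D$ has degree $1$ on $\partial D'$, and degree $0$ on the corresponding boundary for every other hole. So (11) gives $\deg(\Lambda v,\partial D')=-k_D+k_D=0$ for each hole.

By Lemma 3.2, $\Lambda v$ extends from $\{\rho=6\}$ to a continuous nonvanishing field $\tilde v$ on $\{\rho\geqslant6\}$. With the cutoff $\theta_1$ of Section IV, put
$$V(x,q)=\begin{cases}\Lambda(x)\,W_C(x,\theta_1q), & \rho(x)\leqslant6,\\ C\,\tilde v(x), & \rho(x)\geqslant6.\end{cases}$$
The two formulas agree at $\rho=6$, because $W_C(x,0)=Cv(x)$. By (4), $V(x,q)\ne0$ whenever $x\notin K$. Near $K$ we have $V=\Lambda W_C$, so (E1) and (E2) follow from Proposition 2.2. ∎

**VII. Examples and conclusion.**

COROLLARY 7.1. *Let the assumptions of Section II hold.*

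(i) *If there are at least two equality constraints, then statement* (c) *of Theorem* 4.1 *holds and an exact equation exists.*

(ii) *If $n=2,4$ or $8$, an exact equation exists.*

(iii) *If $K$ is connected and has a contractible hole, then no continuous $u$ satisfies* (e), *for any $f$. An exact equation exists if and only if $n=2,4$ or $8$.*

(iv) *A closed connected surface $g_1=0$ in $R^3$ has an exact equation if and only if it is a torus.*

Proof. In (i), $K$ has dimension at most $n-2$, so there are no holes. In (ii), $\mathcal H_n=Z$. In (iii), one hole has $\chi(D)=1$. In (iv) there is one hole, and $\chi(D)=\chi(K)/2$. Now apply Theorems 4.1 and 6.1. ∎

Case (i) includes the matrices with two or more orthonormal columns. Case (iii) includes the sphere, a spherical shell, and a box with a ball-shaped obstacle in its interior.

COROLLARY 7.2. *Let $n\geqslant2$. Consider continuous maps $\mathcal E(x,A)\in R^n$, defined for $x\in R^n$ and real symmetric $n\times n$ matrices $A$, such that the roots of $\mathcal E(\cdot,A)$ are precisely the unit eigenvectors of $A$, and $\mathcal E(\cdot,A)$ has an invertible derivative at those belonging to simple eigenvalues. Such a map exists if and only if $n=2,4$ or $8$.*

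Proof. Take $K=S^{n-1}$, with $7\varepsilon<1$, and put $E(x,a)=\mathcal E(x,-aa^T)$. For $a\in U$ the roots are $\pm\pi(a)$, which belong to a simple eigenvalue, and the unit vectors orthogonal to $a$. So Theorem 5.2 applies with $d_1=\pm1$. Since $E(a,a)\ne0$ for $\|a\|<1$, we get $1\in\mathcal H_n$, that is, $n=2,4$ or $8$.

Conversely, identify $R^n$ with the complex numbers, quaternions or octonions, with imaginary units $e_2,\dots,e_n$. Put
$$\mathcal E(x,A)=\big(\|x\|^2-1,\ (e_2x)^TAx,\ \dots,\ (e_nx)^TAx\big).$$
For $\|x\|=1$ the vectors $x,e_2x,\dots,e_nx$ form an orthonormal basis, so the roots are the unit eigenvectors.

Let $Ax=\mu x$ with $\|x\|=1$ and $\mu$ simple. Replacing $A$ by $A-\mu I$ does not change $\mathcal E(\cdot,A)$. A vector $\xi$ in the kernel of the derivative therefore satisfies $x^T\xi=0$ and $(e_ix)^T(A-\mu I)\xi=0$ for $i\geqslant2$. Also $x^T(A-\mu I)\xi=0$. Hence $(A-\mu I)\xi=0$, and so $\xi=0$. ∎

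All these obstructions disappear if one additional unknown $t$ is admitted. For every $K$ as in Section II, consider
$$\theta_1W_C(x,\nabla f(x))=0,\qquad \theta_1t=1,$$
where the first left side is extended by zero outside $U$. By Proposition 2.2, the roots are exactly the pairs $(x,1)$ with $x$ critical, and the derivative is invertible at nonsingular solutions. Thus $n+1$ unknowns always suffice, however large $m$ is, and Theorem 6.1 decides when $n$ suffice.

Our negative results concern systems defined continuously on the whole space. They do not restrict methods that keep their iterates near $K$. The positive results are explicit near $K$, but farther away they rely on Hopf's extension theorem, and we make no claim about the cost of evaluating the equation there.
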